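# Minimax accuracy of the relative orientation from inertial data in kinematic chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative orientation of two connected segments is observable without magnetometers when the specific force of the joint centre changes direction. This condition concerns perfect sensors, and it leaves open which accuracy can be reached with real ones. In this work, we determine the minimax mean squared error, up to a constant factor, as an explicit function of the sensor errors and of the time course of the excitation. We consider the nonlinear sampled-data model with known sensor positions, white Gaussian noise and bounded, possibly time-varying biases. The motion is unknown, with bounded angular rates and a specific force comparable to gravity. The result is non-asymptotic, covers filtering and smoothing, and is attained by a closed-form estimator that needs no initial guess. A second version selects its window from the data and is optimal, up to a constant, under persistent excitation. For bias-free sensors we also find a threshold set by the gyroscope noise. Below it, this version attains the local lower bound of each individual motion whose excitation is preserved by the prefilter. Far above it, no estimator can do so.

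## 1 Introduction

Inertial measurement units (IMUs) are widely used to track human limbs, robotic manipulators and other kinematic chains. Since indoor magnetic fields are unreliable, there is much interest in methods that use only accelerometers, gyroscopes and the fact that adjacent segments share a joint centre [2, 3].

Kok, Eckhoff, Weygers and Seel [1] showed that the relative orientation is observable whenever the specific force $f$ of the joint centre and its derivative are linearly independent. They proposed a moving average of $|f\times\dot f|$ as an indicator of reliability. They left open how the estimation error can be bounded in terms of this cross product and the noise levels. Such bounds are what is needed to turn observability into a performance guarantee. A recent review still describes uncertainty quantification for these methods as relatively unexplored [5].

Three features make the question difficult. Firstly, the vector $f$ that the sensors compare is itself unknown, and both see it through noise. Secondly, it is dominated by gravity, which carries no heading information, while small tilt errors turn gravity into false excitation. Thirdly, measurements at different times can only be combined through the drifting gyroscopes.

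In this work we answer the question, up to constant factors, under the assumptions of Section 3. These include known sensor positions, bounded angular rates and a specific force comparable to gravity. Our contributions are the following.

1. We introduce an excitation metric that uses cross products of $f$ at time lags up to the order of $\sigma_a/(|g|\sigma_\omega)$. Here $g$ is gravity, and $\sigma_a$ and $\sigma_\omega$ are the noise levels. For any prescribed time course of this metric, up to a level set by gravity, we determine the minimax error (Theorem 1).
2. We give an estimator that needs no knowledge of the excitation and that reports when it can be trusted (Theorem 2). It attains the minimax order under persistent excitation, also after a period of rest (Corollary 1).
3. For bias-free sensors, we give a lower bound $P$ for each individual motion whose excitation is preserved by the prefilter. Our estimator attains it when $P$ is below a constant times an explicit threshold $P_*$. Above the threshold, the worst-case error is at least of order $\min\{1,P^3/P_*^2\}$ (Theorem 3).

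## 2 Related work

### 2.1 Accuracy of magnetometer-free inertial motion tracking

The joint constraint has been used in smoothers and extended Kalman filters [2, 3], in invariant filters [7] and in learned estimators [9]. Observability conditions are available for a general rotational joint [1], for double hinges [6] and for two IMUs with relative position or bearing measurements [8].

The dependence of the accuracy on the motion has been studied by simulation and experiment in [1], and recently by Li, Osman, Seth and Kok [4]. The latter find that the error decreases with the intensity of the joint centre acceleration, and that low-pass filtering improves the estimates. We are not aware of earlier matching upper and lower bounds for this problem.

### 2.2 Error analysis for rotation estimation

Our estimator solves Wahba's problem [10] by the singular value decomposition [11]. Accumulating Wahba matrices in a frame propagated by the gyroscopes is classical [13]. We add a nonlinear step that removes the dominant direction from each short piece of data. It is built from the same three matrices as Markley's formula for the optimal attitude [12].

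First-order error propagation for the static Procrustes problem is treated in [14]. When two noisy copies of an unknown signal are compared, the information is known to be quadratic in the signal-to-noise ratio if that ratio is low. This occurs in time-delay estimation [15], and a related effect occurs in the Procrustes problem [16]. Here we determine how this effect combines with drift, biases and gravity.

Our lower bounds use Le Cam's method [17] and mixtures over random signs [18]. The window selection is in the spirit of Lepski's method [19].

## 3 Modelling

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $\Delta^2z_k=z_{k+1}-2z_k+z_{k-1}$. The cross product matrix of $u$ is $[u\times]$.

### 3.1 Sensor measurements

Let $h$ be the sampling period, and let $\sigma_a,\sigma_\omega$ be the noise standard deviations per sample. We measure specific forces in units of $\sigma_a$, lengths in units of $\sigma_ah^2$ and angular velocities in radians per sample. Define
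$$s=h\sigma_\omega,\qquad G=|g|/\sigma_a .$$

A *motion* consists of the specific force $f_k$ of the joint centre in the navigation frame, together with the sensor orientations
$$R_{i,k+1}=R_{i,k}\exp[\omega_{i,k}\times],\qquad i=1,2.$$
Let $r_i$ be the known vector from sensor $i$ to the joint centre, in the sensor frame, and let $\rho_{i,k}=R_{i,k}r_i$. The measurements are
$$
\begin{aligned}
y_{a,i,k}&=R_{i,k}^{\mathsf T}(f_k-\Delta^2\rho_{i,k})+\delta_{a,i,k}+e_{a,i,k}, &&k=1,\dots,N,\\
y_{\omega,i,k}&=\omega_{i,k}+s(\delta_{\omega,i,k}+e_{\omega,i,k}), &&k=0,\dots,N.
\end{aligned}\tag{1}
$$
This is the model of [1] with derivatives replaced by differences.

The noises $e$ are independent standard Gaussian vectors. The biases $\delta$ are unknown deterministic sequences with norm at most a known $\beta\ge0$. They may be constant, as in [1], but may also drift or depend on the motion.

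We estimate $R_{1,t}^{\mathsf T}R_{2,t}$ at a given time $t\in\{1,\dots,N\}$. This is filtering if $t=N$ and smoothing otherwise. The error $\theta\in[0,\pi]$ is the angle between the estimated and the true relative orientation. The relative position follows with an error of at most $|r_2|\theta$.

### 3.2 Time scales and admissible motions

Fix an integer $q\ge1$, which will be the length of a prefilter, and a constant $K\ge2$. Throughout, we assume
$$qG^2\ge1,\qquad qGs\le1,\qquad \beta\le G,\qquad s|r_i|\le Kq. \tag{2}$$
The simulations in [1] use 100 Hz, $\sigma_a=0.05\,\mathrm{m/s^2}$, $\sigma_\omega=1^\circ/\mathrm s$ and $|r_i|\le0.5\,\mathrm m$. They satisfy (2) with $q=10$ and $K=2$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend **only on $K$**.

Let $D$ be the smallest even integer with $D\ge1/(qGs)$, and let $\ell=qD$. We group the samples as follows.

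- A *slot* consists of $q$ samples.
- A *cell* consists of $D$ slots. The record is a union of at least two consecutive cells, numbered so that $t$ lies in cell $0$.
- *Block* $b$ is the union of cells $b$ and $b+1$. Its distance from $t$ is $L_b=\max\{|b|,|b+1|\}$.

Since $1\le\ell Gs\le2$, a cell lasts between one and two times $\sigma_a/(|g|\sigma_\omega)$. For the values above, this ratio is $0.29$ s. Put
$$m=\ell G^2,\qquad \varepsilon=s\sqrt\ell,\qquad \mu=\beta\sqrt\ell,\qquad d(L)^2=\varepsilon^2L(1+\mu^2L).$$
The quantity $d(L)$ is the size of the gyroscope drift over $L$ cells. From (2),
$$1\le m\varepsilon^2\le4,\qquad 2\le D\le m,\qquad \mu^2\le m. \tag{3}$$

Let $\psi_{j,k}=\sqrt{2/(q+1)}\,\sin(\pi p/(q+1))$ if $k$ is the $p$-th sample of slot $j$, and let $\psi_{j,k}=0$ outside this slot. The sequences $\psi_j$ are orthonormal, and $\sqrt{q/2}\le\sum_k\psi_{j,k}\le\sqrt q$. The prefiltered specific force is
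$$\bar f_j=\sum_k\psi_{j,k}f_k .$$
For $q=1$ there is no prefiltering.

**Definition 1.** A motion is *admissible* if $|f_k|\le KG$ and $|\omega_{i,k}|\le K/q$ for all $i,k$, and if $\sum_j|\bar f_j|^2\ge m/K^2$ over the slots of each cell.

The last condition excludes free fall for a whole cell. No motion model or small-angle assumption is imposed.

### 3.3 Amount of excitation

**Definition 2.** The *excitation* of block $b$ and the *cumulative excitation* are
$$o_b=\frac{\sum_{j<j'}|\bar f_j\times\bar f_{j'}|^2}{\sum_j|\bar f_j|^2},\qquad O_L=\sum_{b:\,L_b\le L}o_b,$$
where $j,j'$ run over the slots of the block.

For $q=1$, we have $o_b>0$ exactly when the vectors $f_k$ in the block are not all parallel. This is the sampled form of the condition in [1].

Let $F_b$ be the $3\times2D$ matrix with columns $\bar f_j$. Let $\lambda_1\ge\lambda_2\ge\lambda_3$ be the eigenvalues of $S_b=F_bF_b^{\mathsf T}$. By Lagrange's identity,
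$$o_b=\frac{\lambda_1\lambda_2+\lambda_1\lambda_3+\lambda_2\lambda_3}{\lambda_1+\lambda_2+\lambda_3}.$$
Hence, for admissible motions,
$$\lambda_2/2\le o_b\le2\lambda_2,\qquad \lambda_1\asymp m. \tag{4}$$

## 4 A closed-form estimator

### 4.1 Construction

Integrate each gyroscope in both time directions, using $\hat R_{i,t}=I$ and $\hat R_{i,k+1}=\hat R_{i,k}\exp[y_{\omega,i,k}\times]$. Sensor $i$ then sees the specific force of the joint centre as
$$x_{i,k}=\hat R_{i,k}y_{a,i,k}+\Delta^2(\hat R_ir_i)_k .$$
Let $X_{i,b}$ have the columns $\sum_k\psi_{j,k}x_{i,k}$, for the slots $j$ of block $b$. With $\operatorname{cof}$ denoting the cofactor matrix, define
$$T(B)=B-\frac{BB^{\mathsf T}B}{|B|^2}+\frac{\operatorname{cof}B}{|B|},\qquad T(0)=0 .$$
For weights $w_b\ge0$, form
$$M=\sum_bw_b\,T(X_{1,b}X_{2,b}^{\mathsf T}). \tag{5}$$

Write $M=U\operatorname{diag}(d_1,d_2,d_3)V^{\mathsf T}$ with $U,V\in SO(3)$ and $d_1\ge d_2\ge|d_3|$. The estimate is the Wahba solution $W(M)=UV^{\mathsf T}$. We also define $\operatorname{gap}M=d_2+d_3$.

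The map $T$ satisfies $T(UBV^{\mathsf T})=UT(B)V^{\mathsf T}$ for rotations $U,V$. It vanishes on all matrices of rank at most one. A block that contains only gravity therefore contributes no signal, however the two frames have tilted.

### 4.2 Error of the estimator

In this subsection the motion is admissible and the biases are arbitrary within their bound. We start with the deterministic part.

**Lemma 1.**

(a) For any $M,M'$, let $\alpha$ be the angle between $W(M)$ and $W(M')$. Then
$$\alpha\,(\operatorname{gap}M+\operatorname{gap}M')\lesssim|M-M'|,\qquad |\operatorname{gap}M-\operatorname{gap}M'|\le2|M-M'|.$$

(b) We have $|T(S_b)|\lesssim o_b$. The matrix $A=\sum_bw_bT(S_b)$ is positive semidefinite, so that $W(A)=I$ is a valid choice, and $\operatorname{gap}A\ge\frac14\sum_bw_bo_b$.

*Proof.* (a) For a rotation $R$ by $\alpha$ about a unit vector $n$, and for diagonal $\Lambda$,
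$$\operatorname{tr}((I-R)\Lambda)=(1-\cos\alpha)(\operatorname{tr}\Lambda-n^{\mathsf T}\Lambda n).$$
Hence $\langle W(M)-W(M'),M\rangle\ge(1-\cos\alpha)\operatorname{gap}M$. Add the same inequality with $M$ and $M'$ exchanged, and use $|W(M)-W(M')|^2=4(1-\cos\alpha)\asymp\alpha^2$. This gives the first claim.

Singular values are 1-Lipschitz. So is $d_3$, because a segment along which $d_3$ changes sign contains a singular matrix. This gives the second claim.

(b) The matrix $T(S_b)$ is symmetric, with eigenvalues
$$\lambda_j\Big(1-\frac{\lambda_j^2}{|S_b|^2}\Big)+\frac{\prod_{j'\ne j}\lambda_{j'}}{|S_b|},\qquad j=1,2,3 .$$
All three lie in $[0,3\lambda_2]$. Those with $j=2,3$ are at least $\lambda_2/2\ge o_b/4$. On positive semidefinite matrices, $\operatorname{gap}A=\min_{|n|=1}(\operatorname{tr}A-n^{\mathsf T}An)$ is superadditive. ∎

Next, we separate the drift up to a block from the errors within it. Let block $b$ consist of the samples $k_-,\dots,k_+$, and let $k_b$ be the point of $[k_--1,k_++1]$ closest to $t$. Define $E_{i,k}$, $U_{i,b}$ and $Z_{i,b}$ by
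$$E_{i,k}=R_{i,t}\hat R_{i,k}R_{i,k}^{\mathsf T},\qquad U_{i,b}=E_{i,k_b},\qquad R_{i,t}X_{i,b}=U_{i,b}(F_b+Z_{i,b}).$$
We use Burkholder's inequality [20] in the form $\|\sum\xi_k\|_4^2\lesssim\sum\|\xi_k\|_4^2$ for martingale differences of fixed dimension.

**Lemma 2.** We have $\|U_{i,b}-I\|_2\lesssim d(L_b)$. The matrix $Z_{i,b}$ depends only on the noises of sensor $i$ with indices in $[k_--1,k_+]$. It can be written as $Z^\circ+Z'$, where
$$\mathbb EZ^\circ=0,\qquad \|Z^\circ v\|_4\lesssim|v|\ \text{ for all }v\in\mathbb R^{2D},\qquad |Z'|\lesssim\mu+\varepsilon\ \text{ surely}.$$

*Proof.* We drop the index $i$. We have $E_t=I$ and $E_{k+1}=E_k\Gamma_k$, where
$$\Gamma_k=R_k\exp[y_{\omega,k}\times]\exp[-\omega_k\times]R_k^{\mathsf T}$$
depends only on $e_{\omega,k}$. The map $u\mapsto\exp[u\times]$ has globally bounded first and second derivatives. Therefore
$$\|\Gamma_k-\mathbb E\Gamma_k\|_4\lesssim s,\qquad|\mathbb E\Gamma_k-I|\lesssim s(\beta+s). \tag{6}$$

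Write $E_{k+1}-E_k$ as $E_k(\Gamma_k-I)$ when moving forwards in time, and as $E_{k+1}(I-\Gamma_k^{\mathsf T})$ when moving backwards. In either direction, (6) splits the increment into a martingale difference of size $s$ and a term bounded by a constant times $s(\beta+s)$.

Over $n\lesssim L_b\ell$ steps this gives $\|U_b-I\|_2\lesssim s\sqrt n+s\beta n+s^2n$. The first claim follows if $s^2n\le1$, and it is trivial otherwise.

Substituting (1) into the definition of $x_k$ gives the exact identity
$$R_tx_k=E_kf_k+E_kR_k(\delta_{a,k}+e_{a,k})+(E_{k+1}-E_k)\rho_{k+1}-(E_k-E_{k-1})\rho_{k-1}.$$
Let $\tilde E_k=U_b^{\mathsf T}E_k$, so that $\tilde E_{k_b}=I$. For a unit vector $v$, let $\alpha_k=\sum_jv_j\psi_{j,k}$. This sequence vanishes outside the block and satisfies $\sum\alpha_k^2=1$ and $\sum(\alpha_{k+1}-\alpha_k)^2\lesssim q^{-2}$. Summation by parts yields
$$Z_bv=\sum_k\alpha_k\tilde E_kR_k(\delta_{a,k}+e_{a,k})+\sum_{k=k_--1}^{k_+}(\tilde E_{k+1}-\tilde E_k)\zeta_k, \tag{7}$$
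where
$$\zeta_k=\alpha_k\rho_{k+1}-\alpha_{k+1}\rho_k+\begin{cases}\sum_{l>k}\alpha_lf_l,&k\ge k_b,\\[2pt]-\sum_{l\le k}\alpha_lf_l,&k<k_b.\end{cases}$$
This shows on which noises $Z_b$ depends. Since $|\rho_{k+1}-\rho_k|\le K|r|/q$,
$$s^2\sum_k|\zeta_k|^2\lesssim s^2|r|^2/q^2+s^2\ell^2G^2\lesssim1 .$$

Split the increments in (7) as above, now starting from $k_b$. Let $Z^\circ$ collect the martingale parts and the terms with $e_a$. Given the gyroscope noise, the latter sum to a standard Gaussian vector. Burkholder's inequality therefore gives $\|Z^\circ v\|_4\lesssim1$.

By the Cauchy–Schwarz inequality, the remaining terms satisfy $|Z'v|\lesssim(\beta+s)\sqrt\ell=\mu+\varepsilon$ for all unit $v$. As $Z'$ has three rows, the same bound holds for $|Z'|$. ∎

The block matrix has a noise of order $\sqrt m$, which can be much larger than the useful signal $o_b$. The next lemma shows that $T$ removes this leading noise while adding very little bias. Define
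$$\Xi_b=T\big((F_b+Z_{1,b})(F_b+Z_{2,b})^{\mathsf T}\big)-T(S_b).$$

**Lemma 3.** We have
$$\|\Xi_b\|_2\lesssim\sqrt{o_b+D}+\mu\sqrt{o_b}+\mu^2,\qquad|\mathbb E\Xi_b|\lesssim\varepsilon\sqrt{o_b+D}+\mu\sqrt{o_b}+\mu^2 .$$

*Proof.* We drop the index $b$. Put $\gamma=\mu+\varepsilon$ and $a=1+\mu$. By (3) and (4), we have $\gamma\lesssim a\lesssim\sqrt m$, $o\lesssim m$ and $|S|\asymp m$.

The argument of $T$ is $S+H$, where $H=H_1+H_2+H_3$ and
$$H_1=Z_1F^{\mathsf T},\qquad H_2=FZ_2^{\mathsf T},\qquad H_3=Z_1Z_2^{\mathsf T}.$$
Applying Lemma 2 to the three right singular vectors of $F$ gives $\|H_1\|_4,\|H_2\|_4\lesssim a\sqrt m$.

The matrices $Z_1,Z_2$ are independent, and $\|Z_i^\circ\|_4\lesssim\sqrt D$. Conditioning on one sensor shows that $\|Z_1^\circ Z_2^{\circ\mathsf T}\|_4\lesssim\sqrt D$, and that the two mixed products in $H_3$ have $\|\cdot\|_4\lesssim\gamma$. Thus
$$\|H_3\|_4\lesssim\sqrt D+\gamma^2,\qquad|\mathbb EH_3|\lesssim\gamma^2,\qquad\|H\|_4\lesssim a\sqrt m .$$

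The map $T$ is smooth away from $0$ and positively homogeneous of degree one. Hence $|T^{(p)}(B)|\lesssim|B|^{1-p}$ for $p\le3$. It follows that, for every $H$,
$$|\Xi-T'(S)H|\lesssim\frac{|H|^2}{m},\qquad\Big|\Xi-T'(S)H-\tfrac12T''(S)[H,H]\Big|\lesssim\frac{|H|^3}{m^2}. \tag{8}$$
For $|H|\le|S|/2$ this is Taylor's theorem. For larger $H$, each term can be bounded separately.

We now use that $T$ vanishes in rank one. Let $F_*$ be a best rank-one approximation of $F$, and put $S_*=F_*F_*^{\mathsf T}$ and $H_*=Z_1F_*^{\mathsf T}$. The matrix $S_*+xH_*$ has rank at most one for all real $x$, so
$$T'(S_*)H_*=0,\qquad T''(S_*)[H_*,H_*]=0 .$$
By (4), $|F-F_*|\lesssim\sqrt o$ and $|S-S_*|\lesssim o$. On the segment from $S_*$ to $S$, the norm is at least $\lambda_1\asymp m$. Consequently,
$$\|T'(S)H_1\|_2\lesssim a\sqrt o+\frac om\,a\sqrt m\lesssim a\sqrt o,$$
$$\mathbb E|T''(S)[H_1,H_1]|\lesssim\frac{a^2\sqrt{om}}m+\frac o{m^2}\,a^2m\lesssim a^2\sqrt{o/m}.$$
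Replacing $Z_1$ by its mean in the first estimate gives $|T'(S)\mathbb EH_1|\lesssim\gamma\sqrt o$. The same bounds hold for $H_2$.

The first inequality in (8) now gives $\|\Xi\|_2\lesssim a\sqrt o+\sqrt D+a^2$, which is the first claim.

For the mean we use the second inequality in (8). The contributions are bounded, up to constants, as follows.

- The linear terms give $\gamma\sqrt o+\gamma^2$.
- The terms $[H_1,H_1]$ and $[H_2,H_2]$ give $a^2\sqrt{o/m}\lesssim\varepsilon\sqrt o+\mu^2$.
- By independence, the term $[H_1,H_2]$ gives $|\mathbb EH_1||\mathbb EH_2|/m\lesssim\gamma^2$.
- The quadratic terms containing $H_3$ give $a(\sqrt D+\gamma^2)/\sqrt m\lesssim\varepsilon\sqrt D+\gamma^2$. Here we used $a\lesssim1+\mu^2$, $a\lesssim\sqrt m$ and $D\le m$.
- The remainder gives $a^3/\sqrt m\lesssim\varepsilon+\mu^2$.

Since $\gamma^2\lesssim\mu^2+\varepsilon$, the second claim follows. ∎

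**Lemma 4.** Let the weights be deterministic and vanish for $L_b>L$, where $d(L)\le1$. Then $Y=|R_{1,t}MR_{2,t}^{\mathsf T}-A|$ satisfies
$$\|Y\|_2\lesssim d(L)\sum_bw_bo_b+\Big(\sum_bw_b^2(o_b+D)\Big)^{1/2}+\sum_bw_b(\mu\sqrt{o_b}+\mu^2). \tag{9}$$
Moreover, the error of $W(M)$ satisfies
$$\theta\,\Big(\operatorname{gap}M+\sum_bw_bo_b\Big)\lesssim Y. \tag{10}$$

*Proof.* Inequality (10) follows from Lemma 1. For (9), equivariance gives
$$R_{1,t}MR_{2,t}^{\mathsf T}=\sum_bw_bU_{1,b}\big(T(S_b)+\mathbb E\Xi_b+(\Xi_b-\mathbb E\Xi_b)\big)U_{2,b}^{\mathsf T}.$$
By Lemmas 1 and 2, the first part differs from $A$ in $\|\cdot\|_2$ by at most a constant times $d(L)\sum w_bo_b$.

The second part is bounded by Lemma 3 and the Cauchy–Schwarz inequality, since there are at most $2L$ blocks and $\varepsilon\sqrt L\le1$.

For the third part, take two blocks $b,b'$ on the same side of $t$, with $|b-b'|\ge3$ and $b'$ further from $t$. Then $\Xi_{b'}$ is independent of $\Xi_b$ and of all $U_{i,b},U_{i,b'}$ jointly. The two corresponding terms are therefore orthogonal in $L^2$. Apart from at most two blocks that contain $t$, the terms thus fall into six orthogonal families. Their sum has norm $\lesssim(\sum w_b^2\|\Xi_b\|_2^2)^{1/2}$, and Lemma 3 completes the proof. ∎

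## 5 Accuracy analysis

For the lower bounds we use Le Cam's method in the following form [17, Chapter 2]. Consider two priors on motions and biases, each with a fixed relative orientation at time $t$. Suppose that these orientations differ by an angle $\alpha$, and that the two laws of the data have Kullback–Leibler (KL) divergence at most $1/2$. Then every estimator has $\mathbb E\theta^2\ge\alpha^2/16$ at some point in the support of one of the priors.

### 5.1 The minimax error

An *excitation profile* is any sequence $\underline o_b\in[0,m/16]$ indexed by the blocks. For $\vartheta>0$, define
$$\mathcal B(\vartheta)=\{b:\ d(L_b)\le\vartheta,\ \ \mu^2\le\vartheta^2\underline o_b\},\qquad J(\vartheta)=\sum_{b\in\mathcal B(\vartheta)}\frac{\underline o_b^{\,2}}{\underline o_b+D}.$$
A block belongs to $\mathcal B(\vartheta)$ if neither the drift nor the biases can hide a rotation of size $\vartheta$ in it. The sum $J(\vartheta)$ is the information in these blocks. Let
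$$\Theta=\min\big\{1,\ \inf\{\vartheta>0:\ \vartheta^2J(\vartheta)\ge1\}\big\}. \tag{11}$$
Since $J$ is nondecreasing, right-continuous and zero near $0$, a finite infimum is attained. We can now state our main result.

**Theorem 1.** Assume (1) and (2). For every excitation profile,
$$\inf_{\text{estimators}}\ \sup\ \mathbb E\theta^2\ \asymp\ \Theta^2 .$$
The supremum is over all admissible motions with $o_b\ge\underline o_b$ for all $b$, and over all bias sequences bounded by $\beta$. The upper bound is attained by (5), with $w_b=\underline o_b/(\underline o_b+D)$ on $\mathcal B(\Theta)$ and $w_b=0$ elsewhere.

*Proof.* **Upper bound.** We may assume $\Theta<1$. Put $O=\sum w_bo_b$, so that $O\ge J(\Theta)\ge\Theta^{-2}$. On $\mathcal B(\Theta)$ we have
$$d(L_b)\le\Theta,\qquad w_b^2(o_b+D)\le2w_bo_b,\qquad\mu\sqrt{o_b}+\mu^2\le2\Theta o_b .$$
Hence (9) gives $\|Y\|_2\lesssim\Theta O+\sqrt O\lesssim\Theta O$, and (10) gives $\|\theta\|_2\lesssim\Theta$.

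**Lower bound: the first prior.** Let $\mathbf e_z$ be the upward unit vector and $\mathbf e_x$ a horizontal one. Take zero biases and constant orientations $R_1,R_2$, with $R_1r_1$ parallel to $\mathbf e_z$. Let
$$f_k=G\mathbf e_z+\sum_j\xi_ja_j\psi_{j,k}\,\mathbf e_x,$$
where the $\xi_j$ are independent uniform signs. We set $a_j^2=8\underline o_b/D$ in the odd-numbered slots of cell $b$. In the even-numbered slots, and in the last cell of the record, we set $a_j=0$.

Then $\bar f_j=\bar G\mathbf e_z+\xi_ja_j\mathbf e_x$, where $\bar G=G\sum_k\psi_{j,k}$ and $a_j^2\le qG^2/2\le\bar G^2$. In particular $a_j\psi_{j,k}\le G$, and the motion is admissible. Counting only the pairs of an odd and an even slot gives, for all signs,
$$o_b\ge\frac{D\bar G^2\sum_ja_j^2}{4D\bar G^2}=\frac14\sum_{j\text{ in block }b}a_j^2\ \ge\ \underline o_b. \tag{12}$$

**The second prior.** Let $\vartheta=\Theta/2$, so that $\vartheta^2J(\vartheta)<1$. Let the real number $L>0$ solve $d(L)=\vartheta$. We have $\Theta\ge\min\{1,d(1)\}$, and $d(1)^2\le6$ by (3). Hence $L\ge1/24$.

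Put $n=L\ell$ and $\chi_k=(1-|k-t|/n)_+$. For a small absolute constant $c>0$, keep $f$ and $R_2$, and replace $R_1$ by
$$R'_{1,k}=\exp[c\vartheta\chi_k\mathbf e_z\times]R_1 .$$
The angular velocity is at most $c\vartheta/n\le K/q$, so this motion is in the same class. The relative orientation at time $t$ has changed by the angle $c\vartheta$.

The vector $\rho_{1,k}$ is unchanged. In units of the noise, the mean reading of gyroscope 1 therefore changes by at most $c\vartheta/(ns)$. That of accelerometer 1 changes by at most $c\vartheta\chi_ka_j\psi_{j,k}$ in slot $j$. Only $\lesssim n$ samples are affected. We divide the changes into three groups.

*(i) The gyroscope, and the cells $b$ with $L_b>L$.* In such a cell $|k-t|\ge(L_b-2)\ell>n-2\ell$, so that $\chi_k\le2\ell/n$. As $\ell G\le2/s$, every change in this group is at most
$$\frac{4c\vartheta}{ns}=4c\sqrt{1/n+\beta^2}.$$
If $\beta^2n\ge1$, this is at most $\beta$, and we cancel the changes by biases. Otherwise their squares sum to $\lesssim c^2$.

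*(ii) The cells with $L_b\le L$ and $\mu^2>\vartheta^2\underline o_b$.* Here each change is at most $4c\vartheta\sqrt{\underline o_b/\ell}\le4c\beta$. We cancel it by a bias.

*(iii) The cells with $b\in\mathcal B(\vartheta)$.* Stack the readings of both accelerometers in slot $j$, and subtract the gravity term, which is the same under both priors. The two laws are
$$\Pi_\nu=\tfrac12\mathcal N(\nu,I)+\tfrac12\mathcal N(-\nu,I)\quad\text{and}\quad\Pi_{\nu'},$$
with $|\nu|^2=|\nu'|^2=2a_j^2$ and $|\nu-\nu'|\le c\vartheta a_j$. By convexity, their divergence is at most $|\nu-\nu'|^2/2$.

For $a_j\le1$ we need a better bound. The density of $\Pi_\nu$ with respect to $\mathcal N(0,I)$ is
$$p_\nu(z)=e^{-|\nu|^2/2}\cosh(\nu^{\mathsf T}z)\ge e^{-|\nu|^2/2},$$
and the Gaussian mean of $p_\nu p_{\nu'}$ is $\cosh(\nu^{\mathsf T}\nu')$. Bounding KL by the chi-square divergence gives
$$\mathrm{KL}(\Pi_\nu,\Pi_{\nu'})\le2e^{|\nu|^2/2}\big(\cosh|\nu|^2-\cosh\nu^{\mathsf T}\nu'\big)\le e^{|\nu|^2/2}\sinh(|\nu|^2)\,|\nu-\nu'|^2 .$$
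In both cases the divergence is $\lesssim c^2\vartheta^2a_j^2\min\{1,a_j^2\}$. The slots of this group together contribute $\lesssim c^2\vartheta^2J(\vartheta)\le c^2$.

Under either prior, the accelerometer data of different slots and the gyroscope data are independent, so the divergences add. Group (i) contributes $\lesssim c^2$ by convexity, and group (ii) contributes nothing. For small $c$ the total is at most $1/2$. Le Cam's method gives the lower bound $c^2\Theta^2/64$. ∎

**Remark 1.** For $\beta>0$, the lower bound uses time-varying biases. If the biases are known to be constant, Theorem 1 places the minimax error between the values for $0$ and for $\beta$. We do not determine it more precisely in that case.

### 5.2 Selecting the window from the data

The weights in Theorem 1 depend on the profile. We now give an estimator that does not use it. Let $M_L$ be the matrix (5) with $w_b=1$ for $L_b\le L$ and $w_b=0$ otherwise. Define the decreasing function
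$$\eta(L)=\frac1{\varepsilon^2L}+\frac{\sqrt{DL}}{d(L)} .$$
Let $\hat L$ be the smallest $L\in\{1,2,4,\dots\}$ with $\operatorname{gap}M_L\ge\eta(L)$. The *adaptive estimator* is $W(M_{\hat L})$. If there is no such $L$, we set $\hat L=\infty$ and return any rotation.

**Theorem 2.** Assume (1) and (2). For every admissible motion, all biases bounded by $\beta$ and every integer $L\ge1$, the adaptive estimator satisfies:

(a) $\mathbb E\big[\theta^2\,\mathbf 1\{\hat L\le L\}\big]\lesssim d(L)^2$;

(b) if $O_L\ge8\eta(L)$, then $\mathbb E\theta^2\lesssim d(L)^2$.

*Proof.* By monotonicity and $d(2L)\le2d(L)$, it suffices to treat powers of two. We may also assume $d(L)\le1$. Put $V=\max\{O_L,\eta(L)\}$. The definition of $\eta$ gives $1+\mu^2L\le d(L)^2V$ and $\sqrt{DL}\le d(L)V$. Hence, by (9),
$$\|Y\|_2\lesssim d(L)O_L+\sqrt{O_L+DL}+\mu\sqrt{LO_L}+\mu^2L\lesssim d(L)V .$$

On the event $\hat L=L$, inequality (10) gives $\theta\lesssim Y/V$. Thus $\mathbb E[\theta^2\mathbf 1\{\hat L=L\}]\lesssim d(L)^2$. Since $d(L/2)^2\le d(L)^2/2$, summing over the smaller powers of two proves (a).

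In (b) we have $V=O_L$ and $\operatorname{gap}A\ge O_L/4\ge\eta(L)+O_L/8$. By Lemma 1, the event $\hat L>L$ implies $Y\ge O_L/16$. By Markov's inequality, this has probability $\lesssim d(L)^2$. Together with (a) and $\theta\le\pi$, this proves (b). ∎

**Remark 2.** Part (a) needs no excitation at all, and so gives a reliability test. Fix $L$, and declare the estimate reliable when $\hat L\le L$. For every admissible motion, the probability of making this declaration while $\theta>x\,d(L)$ is $\lesssim x^{-2}$.

### 5.3 Optimality for individual motions

Theorem 1 concerns the worst motion with a given profile. We now ask when the same accuracy is optimal for each motion separately.

Call a motion *resolved* if each block $b$ has a unit vector $\mathbf n_b$ with
$$\sum_{k\text{ in block }b}|\mathbf n_b\times f_k|^2\le K^2o_b .$$
This says that the prefilter keeps a fixed fraction of the excitation. For $q=1$ it always holds, by (4). Define
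$$P=\inf_{L\in\mathbb N}\Big(\varepsilon^2L+\frac1{O_L}\Big),\qquad P_*=\frac{\varepsilon}{\sqrt D}=h\sigma_\omega\sqrt q .$$

**Theorem 3.** Assume (1), (2) and $\beta=0$.

(a) Take any admissible resolved motion with $|\omega_{1,k}|\le1$. There is a second motion with the same $f$ and $R_2$, admissible with $2K$ in place of $K$, such that every estimator has $\mathbb E\theta^2\gtrsim\min\{1,P\}$ for one of the two.

(b) For every admissible motion with $P\le P_*/16$, the adaptive estimator has $\mathbb E\theta^2\lesssim P$.

(c) Let $p=\varepsilon^2L$, where the record contains a block at distance $L$. For every estimator there is an admissible resolved motion with $P\le17p$ and
$$\mathbb E\theta^2\gtrsim\min\{1,\ p+p^3/P_*^2\}.$$

*Proof.* (a) We rotate the first segment about an axis that follows the dominant direction of $f$.

The sine of the angle between two lines satisfies the triangle inequality. On the cell shared by blocks $b-1$ and $b$, we therefore have
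$$|\mathbf n_{b-1}\times\mathbf n_b|\,|f_k|\le|\mathbf n_{b-1}\times f_k|+|\mathbf n_b\times f_k| .$$
Choose the signs so that $\mathbf n_{b-1}^{\mathsf T}\mathbf n_b\ge0$. Squaring, summing over the cell and using admissibility gives
$$m|\mathbf n_b-\mathbf n_{b-1}|^2\lesssim o_{b-1}+o_b .$$

For an integer $L\ge1$, put $v_b=(1-(L_b-1)/L)_+\mathbf n_b$ and $z_b=|v_b-v_{b-1}|$. At the $l$-th sample of cell $b$, let
$$u_k=v_{b-1}+\sin^2\!\Big(\frac{\pi l}{2\ell}\Big)(v_b-v_{b-1}).$$
The first and the last cell each lie in only one block. There, and at $k=0$ and $k=N+1$, we let $u_k$ equal the vector $v$ of that block, and we set $z=0$. Then $|u_k|\le1$, $|u_t|\ge1/\sqrt2$ and
$$\sum_k|u_k\times f_k|^2+\sum_b\frac{z_b^2}{\varepsilon^2}\lesssim O_L+\frac1{\varepsilon^2L}. \tag{13}$$

For any finite $p\in(0,P]$, we can choose $L$ so that the right-hand side is $\lesssim1/p$. If $p\ge2\varepsilon^2$, take $L=\lfloor p/(2\varepsilon^2)\rfloor$, for which $1/O_L\ge P-\varepsilon^2L\ge p/2$. Otherwise take $L=1$ and use $O_1\lesssim m\lesssim\varepsilon^{-2}$.

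Now let $p=\min\{1,P\}$ and $\alpha=c\sqrt p$. Define the second motion by $R'_{1,k}=V_kR_{1,k}$, where $V_k=\exp[\alpha u_k\times]$. Let $\bar z_b$ be the largest of $z_{b-1},z_b,z_{b+1}$. In cell $b$,
$$|V_{k\pm1}-V_k|\lesssim\alpha\bar z_b/\ell,\qquad|\Delta^2V_k|\lesssim\alpha\bar z_b/\ell^2 .$$
The logarithm is Lipschitz on the rotations of angle at most 2. For small $c$, we thus have $|\omega'_{1,k}-\omega_{1,k}|\lesssim\alpha\bar z_b/\ell$, and the motion is admissible with $2K$.

The mean accelerometer reading changes by at most
$$|V_k^{\mathsf T}f_k-f_k|+|(V_{k+1}-V_k)\rho_{1,k+1}-(V_k-V_{k-1})\rho_{1,k-1}| .$$
The first term is at most $\alpha|u_k\times f_k|$. The second is
$$\lesssim\alpha\bar z_b|r_1|\Big(\frac1{\ell^2}+\frac1{\ell q}\Big)\lesssim\frac{\alpha\bar z_b}{\ell s}.$$
By (13), the divergence between the two Gaussian laws is $\lesssim\alpha^2/p=c^2$. For small $c$, Le Cam's method proves (a).

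(b) Let $L=\lceil16P/\varepsilon^2\rceil$. This exceeds any minimiser in the definition of $P$, so $O_L\ge1/P$. Also,
$$8\eta(L)=\frac8{\varepsilon^2L}+\frac8{P_*}\le\frac1P .$$
Since $P\ge\varepsilon^2$, we have $d(L)^2\le17P$. Theorem 2(b) gives the claim.

(c) Set $\underline o_b=o:=1/(16pL)$ on one block at each of the distances $1,\dots,L$, and set $\underline o_b=0$ elsewhere. By (3), this is a profile. Every motion in its class has $P\le17p$. For all $\vartheta$,
$$\frac1{J(\vartheta)}\ge\frac1{Lo}+\frac D{Lo^2}\ge p+\frac{p^3}{P_*^2}.$$
Apply the lower bound of Theorem 1. The motions used in its proof are resolved, by (12) with $\mathbf n_b=\mathbf e_z$. ∎

**Remark 3.** For $q=1$, $\beta=0$ and $|\omega_{i,k}|\le1$, the quantity $P$ is of the order of the Cramér–Rao bound.

To see this, perturb the two orientations by rotation vectors $u_{i,k}$ and the specific force by $v_k$. Since $s|r_i|\le K$, the terms due to $r_i$ are controlled by the gyroscope terms. The Fisher form is therefore comparable to
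$$\sum_{i,k}\big(|u_{i,k+1}-u_{i,k}|^2/s^2+|v_k-u_{i,k}\times f_k|^2\big).$$
Its minimum for fixed $u=u_1-u_2$ is half of
$$\mathcal E(u)=\sum_k\big(|u_{k+1}-u_k|^2/s^2+|u_k\times f_k|^2\big).$$
The Cramér–Rao bound is thus of order $\sup_u|u_t|^2/\mathcal E(u)$. By (13), this is $\gtrsim P$.

Conversely, let $|u_t|=1$ and $\mathcal E(u)\le x$, with $x>0$. If $8\varepsilon^2x>1$, then $P\ge\varepsilon^2\gtrsim1/x$. Otherwise, put $L=\lfloor1/(8\varepsilon^2x)\rfloor$. By the Cauchy–Schwarz inequality, $|u_k|\ge1/2$ on all blocks with $L_b\le L$. For such a block, (4) gives $o_b\lesssim\sum_k|u_{k_-}\times f_k|^2$. Because $m\ell\lesssim s^{-2}$, this is bounded by a constant times the part of $\mathcal E(u)$ that belongs to the block. Hence $O_L\lesssim x$, and $P\ge\min\{1/O_L,\varepsilon^2L\}\gtrsim1/x$.

## 6 Examples

### 6.1 Persistent excitation and periods of rest

Several scenarios in [1] combine persistent motion with a stationary period. The following result describes them.

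**Corollary 1.** Assume (1) and (2). Let $L_0\ge1$ be an integer and let $0<o\le m/16$. Take $\underline o_b=o$ for $L_b\ge L_0$ and $\underline o_b=0$ otherwise. Suppose that the record reaches a distance $L$ with $d(L)\ge1$. Then the minimax mean squared error is of order
$$\min\Big\{1,\ d(L_0)^2+\frac{\varepsilon}{\sqrt o}+\frac{\varepsilon\sqrt D}{o}+\frac{\mu^2}{o}+\Big(\frac{\varepsilon\mu D}{o^2}\Big)^{2/3}\Big\}, \tag{14}$$
and the adaptive estimator attains this order without knowing $o$ or $L_0$.

*Proof.* Let $J_1=o^2/(o+D)$, and let $L(\vartheta)\asymp\min\{\vartheta^2/\varepsilon^2,\vartheta/(\varepsilon\mu)\}$ be the inverse of $d$. We always have $J(\vartheta)\le2L(\vartheta)J_1$. Moreover, $J(\vartheta)=0$ unless $\vartheta\ge d(L_0)$ and $\vartheta^2\ge\mu^2/o$. If $2d(L_0)\le\vartheta\le1$ and $\vartheta^2\ge\mu^2/o$, then $J(\vartheta)\ge L(\vartheta)J_1/2$. Solving (11) gives
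$$\Theta^2\asymp\min\big\{1,\ d(L_0)^2+\mu^2/o+\varepsilon/\sqrt{J_1}+(\varepsilon\mu/J_1)^{2/3}\big\}.$$
This is (14), because $(\varepsilon\mu/o)^{2/3}\le\varepsilon/\sqrt o+\mu^2/o$.

For the adaptive estimator, fix a large constant $C$. We may assume $2C\Theta\le1$. Let $L$ be the smallest integer with $d(L)\ge C\Theta$. Then $d(L)\le2C\Theta$, $L\ge2L_0$ and $O_L\ge oL/2$. From $\Theta^2J(\Theta)\ge1$ we obtain
$$d(L)^2LJ_1\ge C^2/2,\qquad d(L)^2o\ge C^2\mu^2 .$$
As $J_1\le\min\{o,o^2/D\}$, these imply $oL\ge C^2/(3\varepsilon^2L)$ and $oL\ge C\sqrt{DL/2}/d(L)$. For large $C$, Theorem 2(b) applies. ∎

The terms in (14) have distinct causes. The first is the drift since the nearest excitation. The second is the usual balance between averaging and drift. The third is the price of not knowing the motion, and it exceeds the second when $o<D$. The fourth is due to biases that imitate a rotation. The last arises because a gyroscope bias limits the averaging time.

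### 6.2 Circular motion of the joint centre

Let $q=1$ and $\beta=0$. Consider a long admissible motion in which the horizontal acceleration has magnitude $a_0\le|g|$ and rotates at the angular frequency $\Omega\in(0,\pi/h]$. With $a=a_0/\sigma_a$, we have $|f_k\times f_l|^2\asymp G^2a^2\sin^2(\Omega h(k-l)/2)$. Hence
$$o_b\asymp\ell a^2\min\{1,\Omega h\ell\}^2 .$$
When $o_b/D$ exceeds a sufficiently large constant, Theorem 3(b) applies. The mean squared error is then at most of order
$$P\asymp\frac{h\sigma_\omega\sigma_a}{a_0}+\frac{h\sigma_\omega^2|g|}{a_0\Omega},$$
and this is optimal by Theorem 3(a) if $|\omega_{1,k}|\le1$.

The metric of [1] is of order $|g|a_0\Omega$ for this motion. It therefore determines the accuracy when $\Omega\lesssim|g|\sigma_\omega/\sigma_a$. For faster motions only the amplitude matters, and raising the frequency increases that metric without improving the order of the error.

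## 7 Conclusion

We have determined, up to a constant factor, how accurately the relative orientation across a joint can be estimated from inertial data, given the sensor errors and the time course of the excitation. The result assumes known sensor positions and admissible motions, and it is attained in closed form.

The analysis also shows a limit of linearised error predictions. For bias-free sensors and resolved motions, the local bound $P$ is attained when $P\le P_*/16$. In contrast, when $P$ is of order $P_*^{2/3}$, which is small for good gyroscopes, the worst-case error of every estimator is already of order one.

We have not optimised the constants or evaluated the estimators on data. Sharp constants, the exact order for constant biases and the joint estimation of the sensor positions remain open.

## References

[1] M. Kok, K. Eckhoff, I. Weygers and T. Seel. Observability of the relative motion from inertial data in kinematic chains. *Control Engineering Practice*, 125:105206, 2022.

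[2] M. Kok, J. D. Hol and T. B. Schön. An optimization-based approach to human body motion capture using inertial sensors. *19th IFAC World Congress*, 79–85, 2014.

[3] I. Weygers, M. Kok, H. De Vroey, T. Verbeerst, M. Versteyhe, H. Hallez and K. Claeys. Drift-free inertial sensor-based joint kinematics for long-term arbitrary movements. *IEEE Sensors Journal*, 20(14), 2020.

[4] R. Li, H. Osman, A. Seth and M. Kok. Calibration-free IMU-based relative orientation estimation under dynamic human motion. arXiv:2610.31156, 2026.

[5] M. Kok, I. Weygers, H. Osman, D. Weber, R. Li, T. Seel and A. Seth. Inertial human motion capture: from biomechanics to recent sensor fusion methods and back. arXiv:2607.16000, 2026.

[6] K. Eckhoff, M. Kok, S. Lucia and T. Seel. Sparse magnetometer-free inertial motion tracking – a condition for observability in double hinge joint systems. arXiv:2002.00902, 2020.

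[7] S. Goffin, C. Schwartz, S. Bonnabel, O. Brüls and P. Sacré. Invariant Kalman filtering for extended pose estimation in multi-IMU articulated rigid-body systems. arXiv:2606.25083, 2026.

[8] A. Melis, T. Bouazza, S. Berkane and T. Hamel. Relative pose-velocity estimation using dual IMU measurements and relative position sensing. arXiv:2605.13031, 2026.

[9] S. Bachhuber, I. Weygers and T. Seel. Dispelling four challenges in inertial motion tracking with one recurrent inertial graph-based estimator (RING). arXiv:2409.02502, 2024.

[10] G. Wahba. A least squares estimate of satellite attitude. *SIAM Review*, 7(3):409, 1965.

[11] F. L. Markley. Attitude determination using vector observations and the singular value decomposition. *Journal of the Astronautical Sciences*, 36(3), 1988.

[12] F. L. Markley. Attitude determination using vector observations: a fast optimal matrix algorithm. *Journal of the Astronautical Sciences*, 41(2), 1993.

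[13] M. D. Shuster. A simple Kalman filter and smoother for spacecraft attitude. *Journal of the Astronautical Sciences*, 37(1), 1989.

[14] L. Dorst. First order error propagation of the Procrustes method for 3D attitude estimation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27(2), 2005.

[15] C. H. Knapp and G. C. Carter. The generalized correlation method for estimation of time delay. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 24(4), 1976.

[16] T. Pumir, A. Singer and N. Boumal. The generalized orthogonal Procrustes problem in the high noise regime. *Information and Inference*, 2021. arXiv:1907.01145.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[19] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3), 1991.

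[20] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1(1), 1973.
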